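# PAC Learning of Latent Causal Networks of Polylogarithmic Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments on the inputs of a Boolean causal tree are known to make it learnable despite its latent variables, provided that the tree is faithful and each experiment reveals an exact probability. We show that when the inputs are independent, a far larger class is learnable from experiments that reveal a single random outcome. Our algorithm learns the input–output behavior of any causal network with $n$ inputs, treewidth $w$ and $d$ values per variable in time $2^{(w\log(nd/\epsilon\delta))^{O(1)}}$. The graph is unknown, the latent variables are neither observed nor manipulated, and the conditional probability tables are arbitrary. As a special case, polynomial-size ordered binary decision diagrams with unknown variable order are learnable from membership queries in quasi-polynomial time under every product distribution.

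## Introduction

Many systems can be probed only from the outside. An experimenter sets some inputs and records an outcome, while the variables that carry the causal influence stay hidden. We ask which structural properties of the hidden mechanism allow the effects of such interventions to be learned efficiently.

Tadepalli and Russell (2021) studied this question for causal trees of bounded in-degree. They gave a polynomial-time algorithm for arbitrary input distributions, assuming Boolean variables, a faithfulness condition, and an oracle for exact probabilities. Among their open problems are approximate oracles, non-binary variables, and structures more general than trees.

We address these three problems together for product distributions, and we also remove faithfulness. Our algorithm takes quasi-polynomial time on every network with polylogarithmic treewidth and quasi-polynomially many values per variable. This range of treewidth cannot be enlarged, since a target with $w$ Boolean parents already needs $2^{\Omega(w)}$ experiments. The algorithm outputs a circuit that predicts the outcome probability. It does not output the graph, which the data need not determine.

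Earlier work requires more information or a more restricted model. Schapire (1994) learns probabilistic read-once formulas under product distributions, and Bshouty, Hancock, and Hellerstein (1995) learn deterministic ones over general bases. Both treat trees with Boolean internal variables. Angluin et al. (2009) allow general graphs but intervene on the internal variables. Spectral methods find latent trees with many states under rank conditions (Anandkumar et al. 2011).

Chains with many states can be learned from queries when the order of the variables is given (Gavaldà and Guijarro 1995; Beimel et al. 2000; Liu and Moitra 2025). When it is not given, Nakamura (2000) learns ordered binary decision diagrams of width two, and finding the best order for their algebraic analogue is NP-hard (Bhargava et al. 2024). Quantum tensor networks can be learned when the graph is known (Caro, McHugh, and Strelchuk 2026), and a tree can be recovered under a gap assumption akin to faithfulness (Cohen 2026). Closest to our search for structure is the work of Bogdanov and Wang (2020), who use queries to find partitions across which a function is nearly a sum.

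Our algorithm works top-down. It looks for two sets of inputs, each a constant fraction of the whole, that interact only through a low-rank matrix once the remaining inputs are fixed. If a candidate pair fails, we show that a randomized experiment controlling only polylogarithmically many inputs exposes the failure. Such a witness yields a sparse linear inequality that every low-rank cut of the true network obeys. A semidefinite program combines the inequalities and proposes the next pair. Once a pair passes, the algorithm recurses on restrictions and predicts by matrix completion. We know of no earlier quasi-polynomial algorithm for our class, even for deterministic chains with polynomially many states under the uniform distribution.

Several ingredients have known origins. The first step of Theorem 1 is a noise-tolerant form of rank concentration after a generic shift (Agrawal, Saha, and Saxena 2013; Forbes, Saptharishi, and Shpilka 2014). Our four-fold products come from discrepancy bounds in communication complexity (Babai, Nisan, and Szegedy 1992). Projecting a semidefinite solution to obtain two separated sets follows Arora, Rao, and Vazirani (2009). The completion step is in the spirit of Frieze, Kannan, and Vempala (2004).

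## Problem Setup

A *causal network* is a directed acyclic graph with $n$ parentless *inputs*, one Boolean *target*, and any number of *latent* variables. Every variable takes at most $d\ge2$ values, and every non-input variable has a conditional probability table (CPT). The *treewidth* of the network is that of its moral graph, in which each variable forms a clique with its parents. We write $f(x)$ for the probability that the target is 1 under $do(x)$.

The learner knows the input domains and upper bounds $d$ and $w\ge1$ on the domain size and treewidth. It can draw inputs from an unknown product distribution $P$. It can also run an *experiment* on any input $x$, which returns an independent bit with mean $f(x)$. With probability at least $1-\delta$, it must output a hypothesis $h$ with $\mathbb E_P(h-f)^2\le\epsilon$.

Until Theorem 4, the inputs are uniform on $\{\pm1\}^n$. A *restriction* of $f$ to $W$ fixes the inputs outside $W$. A function has *rank at most $r$ across $X$* if it is a sum of $r$ terms, each a function of the variables in $X$ times a function of the others.

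**Definition 1** *A function $f:\{\pm1\}^n\to[0,1]$ is* $(r,\gamma)$-separable *if the following holds for every restriction $g$ to a set $W$ of at least 100 inputs. There are a set $X\subseteq W$ with $|W|/3\le|X|\le2|W|/3$ and a function $\tilde g$ of rank at most $r$ across $X$ such that $|g-\tilde g|\le\gamma$ everywhere.*

This is the only property of the network that we use.

**Lemma 1** *If a causal network with Boolean inputs has treewidth at most $w$, then $f$ is $(d^{w+1},0)$-separable.*

**Proof:** There is a set $Z$ of at most $w+1$ vertices whose removal from the moral graph leaves components that each contain at most half of $W$ (Robertson and Seymour 1986). Call each component, and each vertex of $Z$, a piece. Some union of pieces contains between a third and two thirds of $W$: take one piece if it holds a third, and otherwise add pieces greedily. Let $X$ be the part of $W$ in this union.

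Write $g$ as a sum of products of CPT entries, and group the terms by the values of $Z$, using an indicator factor for each input in $Z$. Every CPT involves at most one component. Hence each of the at most $d^{w+1}$ groups factors over the pieces. □

Logarithms are to base 2. We write $\lambda_i(\cdot)$ for the $i$th largest eigenvalue, taken to be 0 beyond the dimension, and $\sigma_{\min}$ for the smallest singular value. The algorithms are described in real arithmetic. All tests have slack, so approximate numerical routines suffice.

## Local Witnesses of Interaction

This section proves two general facts. The first says that high rank can be seen on a few coordinates. The second says that seeing it constrains every cut of low rank.

A *context* is a vector $q\in[-1,1]^N$. For a function $\Phi$ from $\{\pm1\}^N$ to a Euclidean space, let $\Phi(q)$ be the mean of $\Phi(x)$ when the $x_i$ are independent with means $q_i$. This is a multilinear polynomial in $q$, and $\partial_T\Phi$ denotes its mixed derivative in the coordinates $T$. For $\alpha\in\{\pm1\}^I$, the context $q[\alpha]$ is $q$ with the coordinates in $I$ overwritten by $\alpha$. The next definition extends the distinguishing contexts of Tadepalli and Russell (2021) from one node to a set of coordinates.

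**Definition 2** *A set $I$ is* $\tau$-distinguishable *in context $q$ if $\|\sum_\alpha c_\alpha\Phi(q[\alpha])\|\ge\tau\|c\|_2$ for all real vectors $c$ indexed by $\alpha\in\{\pm1\}^I$.*

We sample contexts as follows. Let $N\ge2$, $L=\lceil\log N\rceil$ and $\rho=1/(2N)$. Independently for each $i$, draw $p_i$ uniformly from $[-\rho,\rho]$ and then $x_i\in\{\pm1\}$ with mean $p_i$. Let $F_0=\{1,\dots,N\}$, and let $F_{j+1}$ be a uniform subset of $F_j$ of size $\lceil|F_j|/2\rceil$, so that $|F_L|=1$. Let $q_j$ agree with $p$ on $F_j$ and with $x$ elsewhere. A *random context* is $q_j$ for a uniform $j\in\{0,\dots,L-1\}$.

For a sufficiently large absolute constant $C_0$, define
$$R(N,m)=2(N^m+2)^{\lceil\log N\rceil},\qquad \tau(N,m,\lambda)=2^{-C_0(m+\log(N/\lambda))^4}.$$

**Theorem 1 (Localization)** *Let $\psi$ map $\{\pm1\}^N$ into the unit ball of a Euclidean space, and let $\Phi=\psi\psi^\top$, with the Frobenius norm. Let $m\ge1$ and $0<\lambda\le1$. Suppose that $\mathbb E\,\Phi$ has more than $R(N,m)$ eigenvalues that are at least $\lambda$. Then, with probability at least $\lambda/(4N)$, some set of $m$ coordinates is $\tau(N,m,\lambda)$-distinguishable in a random context.*

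**Proof:** Put $\tau=\tau(N,m,\lambda)$, $\xi=\lambda/(12L)$ and $D=\max(m,\lceil2\log(1/\xi)\rceil)$. There are at most $Q=(N+1)^D$ sets of size at most $D$. Let $\pi_j$ be the probability that some $m$-set is $\tau$-distinguishable in $q_j$. Define
$$V_j=\mathrm{span}\{\partial_T\Phi(q_j):T\subseteq F_j,\ |T|<m\},$$
so $\dim V_j\le N^m$. Call $q_j$ *regular* if $\partial_T\Phi(q_j)$ is within $\xi/(2^DQ)$ of $V_j$ for all $T\subseteq F_j$ with $|T|\le D$.

*Step 1: $q_j$ is irregular with probability at most $\pi_j+\xi$.*

We need a small-ball bound. Suppose that a multilinear polynomial $\phi$ in $t$ variables has a coefficient of magnitude at least 1. Then for $0<\theta\le1/2$ and uniform $p\in[-\rho,\rho]^t$,
$$\Pr[\,|\phi(p)|<(\theta\rho)^t\,]\le2t\theta.\tag{1}$$
This is clear for $t=0$. Otherwise write $\phi=\phi_0+p_t\phi_1$ and $\mu=(\theta\rho)^{t-1}$. By induction, $\max(|\phi_0|,|\phi_1|)\ge\mu$ except with probability $2(t-1)\theta$. If $|\phi_1|\ge\mu/2$, the bad values of $p_t$ lie in an interval of length $4\theta\rho$, which has probability at most $2\theta$. If not, then $|\phi|\ge\mu/2\ge\theta\rho\mu$. This proves (1).

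Fix $F_j$ and a set $T\subseteq F_j$ with $m\le|T|\le D$. Let $c$ be a unit vector indexed by $\{\pm1\}^T$ that minimizes the norm of
$$\sum_\alpha c_\alpha\Phi(q_j[\alpha])=\sum_{U\subseteq T}\phi_U(p)\,\partial_U\Phi(q_j),\quad\text{where }\ \phi_U(p)=\sum_\alpha c_\alpha\prod_{i\in U}(\alpha_i-p_i).\tag{2}$$
The equality is Taylor's formula, and $|\phi_U(p)|\le4^D$. The left side does not involve $p_T$, so we may choose $c$ as a function of the coordinates of $q_j$ outside $T$.

Since $\phi_T(-\alpha)=\pm2^{|T|}c_\alpha$, the mean of $\phi_T^2$ on $\{\pm1\}^T$ is $2^{|T|}$. By Parseval's identity, $\phi_T$ has a coefficient of magnitude at least 1. Take $\theta=\xi/(2DQ)$ and $\kappa=(\theta\rho)^D$. By (1) and a union bound, $|\phi_T(p)|\ge\kappa$ for all such $T$, except with probability $\xi$.

Suppose that this holds and that no $m$-set is $\tau$-distinguishable. An $m$-set $I\subseteq T$ then has a unit combination of norm less than $\tau$. Expanding the expectation over $T\setminus I$ turns it into a combination over $\{\pm1\}^T$ whose coefficient vector has norm at least $2^{-D/2}$. So (2) has norm at most $2^D\tau$.

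Let $e_t$ be the largest distance from $\partial_T\Phi(q_j)$ to $V_j$ over $T\subseteq F_j$ with $|T|\le t$. We have $e_{m-1}=0$, and solving (2) for $\partial_T\Phi(q_j)$ gives
$$e_t\le(2^D\tau+8^De_{t-1})/\kappa.$$
Therefore $e_D\le(2\cdot8^D/\kappa)^D\tau=2^{O(D^3\log N)}\tau$. For large $C_0$ this is at most $\xi/(2^DQ)$, so $q_j$ is regular.

*Step 2: $\mathbb E\,\mathrm{dist}(\Phi(q_{j+1}),V_j)\le\pi_j+3\xi$.*

Condition on $F_j$ and $q_j$, and expand
$$\Phi(q_{j+1})=\sum_{T\subseteq F_j\setminus F_{j+1}}\partial_T\Phi(q_j)\prod_{i\in T}(x_i-p_i).$$
The products are orthogonal functions of $x$. Summed over all $T\subseteq F_j$, the mean squared norms of the terms equal $\mathbb E\|\Phi(x)\|^2\le1$. A given $T$ lies in $F_j\setminus F_{j+1}$ with probability at most $2^{-|T|}$. So the sum of the terms with $|T|>D$ has expected norm at most $2^{-D/2}\le\xi$.

If $q_j$ is regular, the sum of the other terms is within $\xi$ of $V_j$. If it is irregular, the distance is at most $\|\Phi(q_{j+1})\|\le1$. Step 1 now gives the claim.

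*Step 3: the sum of the $\pi_j$ is large.*

Let $R_j=2(N^m+2)^{L-j}$, and let $z_j$ be the distance from $\Phi(q_j)$ to the matrices of rank at most $R_j$. As $\Phi(q_L)$ is a mixture of two matrices of rank at most one, $z_L=0$.

Condition again on $F_j$ and $q_j$. Let $Y$ be the orthogonal projection of $\Phi(q_{j+1})$ onto $V_j$, and let $e$ be the distance from $Y$ to the matrices of rank at most $R_{j+1}$. The mean of $Y$ is $\Phi(q_j)$, because this is the mean of $\Phi(q_{j+1})$ and it lies in $V_j$. By Carathéodory's theorem, the mean of the pair $(Y,e)$ is a convex combination of at most $N^m+2$ of its values.

In that combination, replace each value of $Y$ by its best approximation of rank $R_{j+1}$. The result has rank at most $R_j$ and is within $\mathbb E\,e$ of $\Phi(q_j)$. Since $e\le\mathrm{dist}(\Phi(q_{j+1}),V_j)+z_{j+1}$, Step 2 gives
$$\mathbb E z_j\le\mathbb E z_{j+1}+\pi_j+3\xi.$$

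Every $\Phi(x)$ is positive semidefinite, so $\Phi(q_0)\succeq(1-\rho)^N\,\mathbb E\Phi\succeq\frac12\mathbb E\Phi$. Thus $z_0\ge\lambda/2$. Summing over $j$ gives $\frac1L\sum_j\pi_j\ge\lambda/(2L)-3\xi=\lambda/(4L)\ge\lambda/(4N)$. □

The next theorem uses the entropy $H(\omega)=-\mathrm{tr}\,\omega\log\omega$ of a positive semidefinite matrix $\omega$ of trace 1. When $\omega$ acts on $\bigotimes_{i\in I}\mathbb R^2$, let $\omega_Y$ be its partial trace over $I\setminus Y$. We rely on the following standard facts.

- $0\le H(\omega)\le\log\mathrm{rank}\,\omega$, and partial traces do not increase the trace norm.
- The set function $Y\mapsto H(\omega_Y)$ is submodular (Lieb and Ruskai 1973).
- If two such matrices of dimension $N$ differ by $t\le1/e$ in trace norm, their entropies differ by at most $t\log(N/t)$ (Fannes 1973).

We view a matrix with rows $\{\pm1\}^I$ and columns $\{\pm1\}^J$ as a function of the bits $I\cup J$. For weights $\mu_i$ we write $\mu(Y)=\sum_{i\in Y}\mu_i$.

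**Theorem 2 (Conservation)** *Let $\hat\Gamma$ be such a matrix, of full column rank. In time $2^{O(|I|)}$ one can compute from $\hat\Gamma$ weights $\mu_i\ge0$, $i\in I$, with $\mu(I)=|J|$ and the following property. Let $Y\subseteq I$ and $Z\subseteq J$. If some $\tilde\Gamma$ of rank at most $r'$ across $Y\cup Z$ satisfies $\|\tilde\Gamma-\hat\Gamma\|_{\rm op}\le\sigma_{\min}(\hat\Gamma)/(200|I|)$, then*
$$\big|\,\mu(Y)-|Z|\,\big|\le\log r'+1.$$

**Proof:** Let $m=|J|$, let $\hat\Pi$ project onto the column space of $\hat\Gamma$, and put $\hat\omega=2^{-m}\hat\Pi$. Define $H^*(Y)=\min_{Y'\supseteq Y}H(\hat\omega_{Y'})$. This function is monotone, with $H^*(\emptyset)=0$ and $H^*(I)=m$. It is submodular, as one sees by applying submodularity of entropy to two minimizers.

Number the elements of $I$ and take the greedy weights of Edmonds (1970),
$$\mu_i=H^*(\{1,\dots,i\})-H^*(\{1,\dots,i-1\}).$$
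They are nonnegative and sum to $m$. By submodularity, $\mu(Y)\le H^*(Y)\le H(\hat\omega_Y)$ for all $Y$.

The matrix $\tilde\Gamma$ also has full column rank. Define $\tilde\Pi$ and $\tilde\omega$ from it in the same way. Since the two projections have equal rank,
$$\|\hat\Pi-\tilde\Pi\|_{\rm op}=\|(\mathrm{Id}-\tilde\Pi)\hat\Pi\|_{\rm op}\le\|\tilde\Gamma-\hat\Gamma\|_{\rm op}/\sigma_{\min}(\hat\Gamma).$$
Their difference has rank at most $2^{m+1}$, so $\hat\omega$ and $\tilde\omega$ differ by at most $1/(100|I|)$ in trace norm. Fannes's inequality gives $H(\hat\omega_Y)\le H(\tilde\omega_Y)+1/2$.

Write $\tilde\Gamma(\alpha,\beta)=\sum_{t\le r'}g_t(\alpha_Y,\beta_Z)\,g'_t(\alpha_{I\setminus Y},\beta_{J\setminus Z})$. Let $V$ be the span of the functions $g_t(\cdot,\beta_Z)$, so $\dim V\le r'2^{|Z|}$. Every column of $\tilde\Gamma$ lies in $V\otimes\mathbb R^{\{\pm1\}^{I\setminus Y}}$. Hence $\tilde\omega_Y$ is supported on $V$, and
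$$\mu(Y)\le|Z|+\log r'+1.$$
The same argument for the complements gives $m-\mu(Y)\le m-|Z|+\log r'+1$. □

## The Learning Algorithm

We present the algorithm in three stages: finding witnesses, using them to find a separator, and predicting from a separator.

Fix $n\ge100$, $r\ge2$ and an accuracy parameter $0<\eta<1$. In this section *quasi-polynomial* means at most $2^{(\log(nr/\eta))^{O(1)}}$. Set
$$\Delta=8\log r+3,\quad m=\lceil C_1\Delta^2\log^3n\rceil,\quad M=\lceil\log R(2n,m)\rceil+1,\quad R=R(n,M).$$
Then $m\le M=O(m\log^2n)$, with an implied constant independent of $C_1$. We can therefore fix the absolute constant $C_1$ so that
$$2(2n)^{3M}e^{-m^2/(8\Delta^2)}\le0.01.\tag{3}$$
Both $R$ and $(2n)^{3M}$ are quasi-polynomial.

Let $g$ be a restriction of $f$ to $W$. Given disjoint nonempty sets $A,B\subseteq W$, write $g(a,s,b)$, where $s$ assigns the inputs in $W\setminus(A\cup B)$. Define
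$$\mathrm{err}(A,B)=\mathbb E_s\ \min_{\mathrm{rank}\,G\le R}\ \mathbb E_{a,b}\,\big(g(a,s,b)-G(a,b)\big)^2 .$$
We seek large sets with $\mathrm{err}(A,B)\le\eta^2$.

### Witnesses

Consider the function
$$\Psi_s(a,a',b,b')=g(a,s,b)\,g(a,s,b')\,g(a',s,b)\,g(a',s,b').$$
Its bits are $(A\cup B)\times\{1,2\}$, that is, two *copies* of each input in $A\cup B$. We can estimate $\Psi_s(q)$ without bias by drawing the bits according to $q$ and multiplying the outcomes of four experiments.

**Definition 3** *A* witness *consists of an assignment $s$, a context $q$, a set $I\subseteq A\times\{1,2\}$ of size $2M$, and a set $J\subseteq B\times\{1,2\}$ of size $m$. Its matrix is $\Gamma(\alpha,\beta)=\Psi_s(q[\alpha,\beta])$, for $\alpha\in\{\pm1\}^I$ and $\beta\in\{\pm1\}^J$. Its* strength *is $\sigma_{\min}(\Gamma)$.*

We sample $(s,q)$ as follows. Draw $s$ and $\ell\in\{1,\dots,|A|\}$ uniformly. Let $q_A$ be a random context on the first $\ell$ inputs of $A$ (arbitrary if $\ell=1$), followed by uniform signs on the rest of $A$. Let $q_B$ be an independent random context on $B\times\{1,2\}$. Set $q=(q_A,q_A,q_B)$.

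**Lemma 2** *There is an explicit $\tau_*\in(0,1)$, with $1/\tau_*$ quasi-polynomial, such that the following holds. If $\mathrm{err}(A,B)>\eta^2$, then with probability at least $\tau_*$ the sampled pair $(s,q)$ extends to a witness of strength at least $\tau_*$.*

**Proof:** Let $\psi(a)=g(a,s,\cdot)$, a vector of norm at most 1 in $L^2$ of the uniform distribution on $b$. Let $\Sigma_\ell$ be the average of $\psi\psi^\top$ over the first $\ell$ inputs of $A$. It is random through $s$ and the other inputs of $A$.

Put $t_R(\Sigma)=\sum_{i>R}\lambda_i(\Sigma)$. This is the least trace of $\Sigma$ on the orthogonal complement of a subspace of dimension at most $R$. Thus $\mathrm{err}(A,B)=\mathbb E\,t_R(\Sigma_{|A|})$ and $t_R(\Sigma_0)=0$.

The matrix $\Sigma_\ell$ is the average of two values of $\Sigma_{\ell-1}$. Adding their optimal subspaces shows that $\mathbb E\,t_{2R}(\Sigma_\ell)\le\mathbb E\,t_R(\Sigma_{\ell-1})$. Hence
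$$\mathbb E\,t_R(\Sigma_\ell)\le\mathbb E\,t_R(\Sigma_{\ell-1})+R\,\mathbb E\,\lambda_{R+1}(\Sigma_\ell).$$
Put $\lambda=\eta^2/(2nR)$. For uniform $\ell$ we obtain $\mathbb E\,\lambda_{R+1}(\Sigma_\ell)\ge2\lambda$. The eigenvalues are at most 1, so $\lambda_{R+1}(\Sigma_\ell)\ge\lambda$ with probability at least $\lambda$.

On this event, apply Theorem 1 to the first $\ell$ inputs of $A$. With probability at least $\lambda/(4n)$, some set $I_0$ of size $M$ is $\tau_1$-distinguishable in $q_A$, where $\tau_1=\tau(n,M,\lambda)$. For $\alpha\in\{\pm1\}^{I_0}$ let
$$u_\alpha(b,b')=\mathbb E_{a\sim q_A[\alpha]}\ g(a,s,b)\,g(a,s,b').$$
The Frobenius norm of an operator on $L^2$ is the $L^2$ norm of its kernel. So all eigenvalues of the Gram matrix of the $u_\alpha$ are at least $\tau_1^2$.

Now let $\psi'(b,b')=2^{-M/2}(u_\alpha(b,b'))_\alpha$, which has norm at most 1. The matrix $\mathbb E\,\psi'\psi'^\top$ is $2^{-M}$ times that Gram matrix. It therefore has $2^M>R(2n,m)$ eigenvalues that are at least $\lambda'=2^{-M}\tau_1^2$.

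Apply Theorem 1 to $\psi'$. With probability at least $\lambda'/(8n)$, some set $J$ of size $m$ is $\tau_2$-distinguishable in $q_B$, where $\tau_2=\tau(2n,m,\lambda')$. The $(\alpha,\alpha')$ entry of $(\psi'\psi'^\top)(q_B[\beta])$ equals
$$2^{-M}\,\Psi_s(q_A[\alpha],q_A[\alpha'],q_B[\beta]).$$
So $I=I_0\times\{1,2\}$ and $J$ give a witness of strength at least $\tau_2$. Take $\tau_*=\min(\tau_2,\ \lambda^2\lambda'/(32n^2))$. □

Given an estimate $\hat\Gamma$ of a witness matrix, of full column rank, compute the weights $\mu$ of Theorem 2. Its *flow* is the following vector $\nu\in\mathbb R^W$. For $i\in A$, $\nu_i$ is the total weight of the copies of $i$ in $I$. For $i\in B$, $-\nu_i$ is the number of copies of $i$ in $J$. All other entries are zero. The positive entries of $\nu$ sum to $m$, and the negative entries sum to $-m$.

### The Separator-Finding Algorithm

Algorithm 1 keeps a set $\mathcal F$ of flows. It finds vectors that nearly conserve all of them (line 3) and rounds the vectors to a candidate pair (lines 4–7). It then searches for a witness against the pair (lines 8–9), and either accepts the pair or records a new flow (lines 10–11). Put $\zeta=\tau_*/(10^5M4^M)$.

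**Algorithm 1** Finding a Separator

```
Procedure Separate(g, W)
 1: 𝓕 ← ∅
 2: loop
 3:   Find unit vectors v_i (i ∈ W) with ‖Σ v_i‖² ≤ |W|²/8
        and ‖Σ ν_i v_i‖ ≤ Δ for all ν ∈ 𝓕
 4:   repeat
 5:     Draw a standard Gaussian vector z; y_i ← ⟨z, v_i⟩
 6:     A, B ← the ⌈|W|/100⌉ inputs with largest, resp. smallest, y_i
 7:   until min_A y − max_B y ≥ 1/2 and |⟨ν,y⟩| < m/2 for all ν ∈ 𝓕
 8:   Sample ⌈t/τ*⌉ pairs (s,q)
 9:   For each pair and all I, J, estimate every entry of Γ within ζ
10:   if no estimate has σ_min ≥ τ*/2 then return (A,B)
11:   Add the flow of one such estimate to 𝓕
```

Here $t=\lceil100\ln((2n)^{3M}/\eta)\rceil$. We allow $(2n)^{3M}+1$ rounds of the outer loop, and $t$ trials of the inner loop in each round. If a limit is exceeded or line 3 fails, the procedure returns arbitrary disjoint sets of the stated size.

**Lemma 3** *Let $f$ be $(r,\zeta)$-separable and $|W|\ge100$. Then* Separate *takes quasi-polynomial time, and with probability at least $1-\eta^2$ its output satisfies $\mathrm{err}(A,B)\le\eta^2$.*

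**Proof:** By Hoeffding's inequality, quasi-polynomially many experiments make all estimates in line 9 accurate, except with probability $\eta^2/3$. We assume that they are accurate.

*Line 3 is feasible.* Take $X$ and $\tilde g$ from Definition 1. For a recorded witness, let $\tilde\Gamma$ be the matrix obtained by using $\tilde g$ in place of $g$. The four-fold product of $\tilde g$ has rank at most $r^4$ across the copies of $X$. Averaging over independent bits preserves this bound, so it also holds for $\tilde\Gamma$.

The entries of $\tilde\Gamma$ are within $(1+\zeta)^4-1\le15\zeta$ of those of $\Gamma$. Hence
$$\|\tilde\Gamma-\hat\Gamma\|_{\rm op}\le16\zeta\,4^M\le\sigma_{\min}(\hat\Gamma)/(400M).$$
Theorem 2 gives $|\nu(X)|\le4\log r+1$.

Set $v_i=1$ on $X$ and $v_i=-1$ elsewhere. Since $\nu(W)=0$, these one-dimensional vectors satisfy line 3 with $\Delta-1$ in place of $\Delta$ and $1/9$ in place of $1/8$. So semidefinite programming finds a solution in time polynomial in $n$, $m$ and $|\mathcal F|$.

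*There are few rounds.* Suppose that a recorded witness has $I\subseteq A\times\{1,2\}$ and $J\subseteq B\times\{1,2\}$ for a later pair $(A,B)$. Then its flow satisfies
$$\langle\nu,y\rangle\ge m\,(\min\nolimits_Ay-\max\nolimits_By)\ge m/2,$$
which line 7 forbids. So no pair $(I,J)$ is recorded twice, and $|\mathcal F|\le(2n)^{3M}$.

*Each trial succeeds with probability at least $0.04$.* Each $\langle\nu,y\rangle$ is a centered Gaussian of variance at most $\Delta^2$. By (3), the second condition of line 7 fails with probability at most $0.01$.

The average of $\|v_i-v_j\|^2$ over ordered pairs is at least $7/4$, and each term is at most 4. So at least a quarter of the pairs are at distance at least 1. Each of them has $|y_i-y_j|\ge1/2$ with probability at least $0.6$. The expected fraction of pairs with such a gap is thus at least $0.15$, and the fraction exceeds $0.1$ with probability at least $0.05$. At most a $0.08$ fraction of the pairs meet $A\cup B$. So in that case some pair outside $A\cup B$ has a gap of at least $1/2$, which implies the first condition of line 7.

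*The output is good.* If $\mathrm{err}(A,B)>\eta^2$, then by Lemma 2 the samples contain a witness of strength at least $\tau_*$, except with probability $e^{-t}$. Its estimate has $\sigma_{\min}\ge\tau_*/2$, so the pair is rejected. A round therefore exhausts its trials or accepts a bad pair with probability at most $0.96^t+e^{-t}$. Summed over all rounds, this is less than $2\eta^2/3$. □

### Filling in the Predictions

Algorithm 2 recursively learns restrictions that fix $A$ or $B$ (lines 4–5). On a test input $(a,s,b)$, these restrictions supply approximate rows and columns of the matrix $g(\cdot,s,\cdot)$. The hypothesis recovers the missing entry by projecting onto the leading row space (lines 7–10). Put $K=\lceil R/\eta^4\rceil$.

**Algorithm 2** Learning by Recursive Completion

```
Procedure Learn(g, W)
 1: if |W| < 100 then return the table of averages of ⌈1/η²⌉
      experiments at each assignment
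 2: (A,B) ← Separate(g, W)
 3: Draw a_1,…,a_K, b_1,…,b_K and j* ∈ {1,…,K} uniformly
 4: for each i:      h_i  ← Learn(g(a_i,·,·), W∖A)
 5: for each j ≠ j*: h'_j ← Learn(g(·,·,b_j), W∖B)
 6: return the hypothesis h that acts on (a,s,b) as follows:
 7:   b_{j*} ← b;  G_ij ← h_i(s,b_j) for all i, j
 8:   Π ← projection onto the top R right singular vectors of G
 9:   v_j ← h'_j(a,s) for j ≠ j*;  v_{j*} ← 0
10:   output (Πv)_{j*}, clipped to [0,1]
```

The *error* of a call is $(\mathbb E(h-g)^2)^{1/2}$, where the expectation covers both the call's randomness and a uniform test input.

**Lemma 4** *Condition on a pair with $\mathrm{err}(A,B)\le\eta^2$. If every recursive call has error at most $e$, then the error of $h$ is at most $3e+4\eta$.*

**Proof:** After line 7, the assignments $b_1,\dots,b_K$ are independent, uniform, and independent of $j^*$. For the analysis, imagine also making the call of line 5 for $b_{j^*}=b$. Let $\bar v_j=h'_j(a,s)$ and $u_j=g(a,s,b_j)$ for all $j$. The triple $(\Pi,\bar v,u)$ is independent of $j^*$.

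For random vectors and matrices write $|x|^2=\mathbb E\|x\|^2/K$ and $|Z|^2=\mathbb E\|Z\|_F^2/K^2$. The true value is $u_{j^*}$, and the prediction before clipping is $(\Pi\bar v)_{j^*}-\Pi_{j^*j^*}\bar v_{j^*}$. We have $\sum_j\Pi_{jj}^2\le R$ and $|\bar v-u|\le e$. So the error is at most
$$|\Pi\bar v-u|+\sqrt{R/K}\ \le\ e+|(\mathrm{Id}-\Pi)u|+\eta.\tag{4}$$

Let $U_{ij}=g(a_i,s,b_j)$, so that $|G-U|\le e$. Sampling the best rank-$R$ approximation of $g(\cdot,s,\cdot)$ at the same rows and columns gives a matrix $U'$ of rank at most $R$ with $|U-U'|\le\eta$. By the optimality of $\Pi$,
$$|U(\mathrm{Id}-\Pi)|\le e+|G(\mathrm{Id}-\Pi)|\le e+|G-U'|\le2e+\eta.$$

Now condition on $s$ and the $b_j$. The vector $u$ and the rows of $U$ are independent and identically distributed, and $\Pi$ is independent of $u$. Put $\Sigma=\mathbb E\,uu^\top/K$ and $\hat\Sigma=U^\top U/K^2$. The matrix $uu^\top/K$ has Frobenius norm and trace at most 1. So both $\mathbb E\|\Sigma-\hat\Sigma\|_F$ and $\mathbb E|\mathrm{tr}(\Sigma-\hat\Sigma)|$ are at most $K^{-1/2}$. Using $\|\Pi\|_F=\sqrt R$ and removing the conditioning,
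$$|(\mathrm{Id}-\Pi)u|^2=\mathbb E\,\mathrm{tr}\big((\mathrm{Id}-\Pi)\Sigma\big)\le|U(\mathrm{Id}-\Pi)|^2+\frac{1+\sqrt R}{\sqrt K}\le(2e+\eta)^2+2\eta^2 .$$
Hence $|(\mathrm{Id}-\Pi)u|\le2e+3\eta$, and (4) completes the proof. □

## Sample Complexity Analysis

We first bound the cost of learning a separable function and then return to causal networks. Each time bound also covers the number of examples and experiments, and the time to evaluate the hypothesis.

**Theorem 3** *There is an absolute constant $C$ with the following property. Let $r\ge2$, $0<\epsilon<1$ and $\mathcal L=\log(nr/\epsilon)$. If $f$ is $(r,2^{-\mathcal L^C})$-separable, then* Learn *outputs, in time $O(2^{\mathcal L^C})$, a hypothesis whose expected squared error under the uniform distribution is at most $\epsilon$.*

**Proof:** Each recursive call removes at least $1/100$ of the remaining inputs, so the recursion has depth at most $D=\lceil100\ln n\rceil$. Set $\eta=\sqrt\epsilon/(4\cdot3^D)$. If $n<100$, line 1 proves the claim. Otherwise $\log(1/\eta)=O(\mathcal L)$, so $\zeta\ge2^{-\mathcal L^C}$ for large $C$, and Lemma 3 applies to every call.

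Let $e_i$ bound the error of calls with at most $i$ levels below them. Line 1 gives $e_0\le\eta$. A failure of Separate has probability at most $\eta^2$ and so adds at most $\eta$ to the error. Lemma 4 then gives $e_{i+1}\le3e_i+5\eta$. Hence $e_D\le4\cdot3^D\eta=\sqrt\epsilon$.

There are at most $(2K)^{D+1}$ calls, each taking time $2^{\mathcal L^{O(1)}}$ outside its recursive calls. Evaluating a hypothesis takes one singular value decomposition and at most $2K^2$ evaluations at the next level. Since $\log K=\mathcal L^{O(1)}$ and $D=O(\mathcal L)$, both totals are $2^{\mathcal L^{O(1)}}$. □

We can now prove the main result.

**Theorem 4** *Let the true model be any causal network with $n$ inputs, treewidth at most $w$, and at most $d$ values per variable. Let $P$ be any unknown product distribution on the inputs. Using random examples and single-outcome experiments, one can find, with probability at least $1-\delta$, a hypothesis $h$ with $\mathbb E_P(h-f)^2\le\epsilon$ in time*
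$$2^{(w\log(nd/\epsilon\delta))^{O(1)}}.$$

**Proof:** Estimate every marginal of $P$ within $\epsilon/(8n)$ in total variation. Polynomially many examples achieve this with probability at least $1-\delta/2$. Round the estimates to distributions whose probabilities are multiples of $2^{-\ell}$, where $\ell=\lceil\log(8nd/\epsilon)\rceil$. Their product $P'$ is within $\epsilon/4$ of $P$.

Give each input $\ell$ new Boolean parents. Let them determine it by a table that turns uniform bits into its marginal under $P'$. Regard the new bits as the inputs. The new network has treewidth at most $\max(w,\ell)$, and an experiment on it is simulated by one experiment on the original network. By Lemma 1 and Theorem 3, we obtain within the stated time a hypothesis $h'$ for it with expected squared error at most $\epsilon\delta/4$.

For each original input and each of its values, fix a uniformly random string of $\ell$ bits that produces that value, or an arbitrary string if none does. Let $h(x)$ be $h'$ applied to the resulting encoding of $x$. Over these choices and $x\sim P'$, the encoding is uniform. So $\mathbb E_{P'}(h-f)^2$ has expectation at most $\epsilon\delta/4$. By Markov's inequality it is at most $\epsilon/2$, except with probability $\delta/2$. Passing from $P'$ to $P$ adds at most $\epsilon/4$. □

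**Corollary 1** *Ordered binary decision diagrams with $S$ nodes and unknown variable order are PAC-learnable with membership queries under every product distribution in time $2^{(\log(nS/\epsilon\delta))^{O(1)}}$.*

**Proof:** Let the $i$th latent variable be the node reached after reading the first $i$ inputs in the diagram's order. This network has treewidth at most 2 and $d\le\max(S,2)$, and its experiments are membership queries. Rounding $h$ gives a classifier with error at most $4\,\mathbb E_P(h-f)^2$. □

Because Definition 1 tolerates a small error, the algorithm also handles some continuous latent variables.

**Corollary 2** *Consider a causal tree of in-degree at most $k$, with uniform Boolean inputs at the leaves and a Boolean target at the root. Let each latent variable be an arbitrary measurable $[-1,1]$-valued function of its parents, plus independent Gaussian noise of standard deviation $\sigma\le1$. Then $f$ can be learned to expected squared error $\epsilon$ in time $2^{(k\log(n/\epsilon\sigma))^{O(1)}}$.*

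**Proof:** Given $W$, take a node farthest from the root whose subtree contains more than two thirds of $W$. The subtrees of some of its parents together contain between a third and two thirds of $W$. Let $X$ be that part of $W$. It affects the target only through those parents.

The latent variables among those parents equal $\mu+\sigma z$. Here $z$ is standard Gaussian, and $\mu$ is independent of $z$, satisfies $\|\mu\|^2\le k$, and has a distribution determined by the inputs in $X$. Fix the inputs outside $X$ and those chosen parents that are themselves inputs. The target then has probability $U(\mu+\sigma z)$ for some $[0,1]$-valued function $U$. The Hermite expansion gives
$$\mathbb E_zU(\mu+\sigma z)=\sum_\kappa\hat U_\kappa\,\frac{(\mu/\sigma)^\kappa}{\sqrt{\kappa!}},\qquad\sum_\kappa\hat U_\kappa^2\le1,$$
where $\kappa$ ranges over multi-indices.

By Cauchy–Schwarz, the terms of degree above $t$ contribute at most $(\sum_{i>t}(k/\sigma^2)^i/i!)^{1/2}$. This is at most $2^{-t/2}$ when $t\ge2ek/\sigma^2$. Averaging the remaining terms over $\mu$ shows that $f$ is $((t+1)^k,2^{-t/2})$-separable. Theorem 3 applies for a suitable $t=\sigma^{-2}(k\log(n/\epsilon\sigma))^{O(1)}$. □

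## Conclusions and Future Work

We showed that, for independent inputs, small treewidth alone makes a latent causal network learnable from experiments in quasi-polynomial time. The learner needs no knowledge of the graph, no exact probabilities, and no faithfulness or rank conditions. It does not locate any latent variable. Instead, it collects inequalities that the true cuts must satisfy until they reveal a way to split the problem.

The result has clear limits. The exponent of the logarithm is a large constant, so the algorithm is not practical, and we have not implemented it. Our method does not settle whether polynomial time is possible for trees with polynomially many states, or whether the hypothesis can itself be a network of small treewidth. The completion step relies on the independence of the inputs. Finally, Theorem 3 tolerates only a quasi-polynomially small departure from the model. Tolerating a constant departure within the same running time would require witnesses of much greater strength.
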